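# Efficient purity and overlap estimation with a fixed measurement, and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The purity of a quantum state and the overlap of two states are basic diagnostics for quantum devices. In dimension $d$, single-copy measurements estimate both to constant accuracy from $\Theta(\sqrt d)$ copies, provided that the measurements share a random basis. Schemes that repeat a fixed measurement, such as tomography with auxiliary systems, use $O(d)$ copies. Anshu, Landau and Liu asked whether the shared randomness is necessary. This study proves that it is, and also that the linear cost can be avoided. One fixed measurement, driven by classical auxiliary bits, estimates the purity and overlap of arbitrary mixed states from $O(d^{2/3})$ copies. Conversely, every non-adaptive single-copy protocol without shared randomness needs $\Omega(d^{3/5}/\log^5 d)$ copies. If small setting-dependent readout errors must be tolerated, the optimal exponent for purity tends to one as the permitted estimation error decreases, even with shared randomness.

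## I. Introduction

As quantum processors grow, reconstructing an $n$-qubit density matrix of dimension $d=2^n$ becomes impractical, and one estimates selected properties instead. The purity $\mathrm{Tr}\rho^2$ quantifies noise and entanglement. The overlap $\mathrm{Tr}\rho\sigma$ compares states prepared in two laboratories that have no quantum channel between them [2,3].

With single-copy measurements, $\Theta(\sqrt d)$ copies are necessary and sufficient for both tasks at constant accuracy [3,4]. Later work refined the dependence on the accuracy [5,6] and treated higher moments with a single setting [7]. However, the optimal protocols draw a setting at random and reuse it on many copies, in both laboratories.

Zhao, Zhang, Zhang, Yu and Yin [1] take a different approach. Their auxiliary-correlated quantum state tomography (ACQST) uses two fixed settings, with auxiliary bits or qubits refreshed in every shot. It obtains the purity from squared counts using $O(d)$ copies. Independent classical shadows have the same cost [3,8], and to my knowledge this is the best previous bound without shared randomness. Anshu, Landau and Liu regarded it as evidence that shared randomness is necessary for the optimal rate, and left the proof open [3, Sec. 2.3]. Liu and Acharya [9] proved a separation of this kind for state certification. However, their hard states have purity $O(1/d)$, so they give no bound at constant accuracy.

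This study answers the question of Ref. [3] and improves both known bounds by a power of $d$.

| Setting (constant accuracy) | Previously known | This study |
|---|---|---|
| No shared randomness, upper bound | $O(d)$ | $O(d^{2/3})$ |
| No shared randomness, lower bound | $\Omega(\sqrt d)$ | $\Omega(d^{3/5}/n^5)$ |
| Purity with readout errors, lower bound | $\Omega(\sqrt d)$ | $d^{1-\eta}$ at an accuracy depending on $\eta$ |

The upper bound combines the circuit of Ref. [1] with the metric uncertainty relations of Fawzi, Hayden and Sen [10]. That such relations preserve inner products is an idea from quantum identification [10,11]. The lower bounds use the measurement channel of Ref. [9] and classical moment matching [12]. Their new ingredient is an interpolation in which small random perturbations cancel the statistical signal of a growing pure component, for an arbitrary measurement.

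Section II gives the model, the principle and the circuit. Section III presents the algorithm, Section IV states the lower bounds, and Section V concludes. The longer proofs are in Appendices A–C.

## II. Theoretical Foundation and Circuits

### A. Measurement model

In an *overlap protocol*, Alice holds $N$ copies of $\rho$ and Bob holds $N$ copies of $\sigma$. They have $s$ shared bits, meaning a common random seed with at most $2^s$ values, and unlimited independent private randomness. From these, each chooses a list of $N$ POVMs with finitely many outcomes and applies one to each copy. A referee sees all seeds and outcomes and returns an estimate.

A *purity protocol* has one list, determined by the $s$ shared bits. Auxiliary qubits, and random bits drawn afresh for each copy, are part of the POVM and are free. ACQST and classical shadows therefore have $s=0$.

All protocols here are non-adaptive. A protocol has *accuracy* $\varepsilon$ if, on every input, its error is at most $\varepsilon$ with probability at least $9/10$.

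### B. Algorithm principle

Suppose that two states $\rho',\sigma'$ of dimension $b$ are each measured in a uniformly chosen member of a complete set of $b+1$ mutually unbiased bases (MUBs). Let $y,y'$ be the outcomes, including the choice of basis. The MUB identity behind the purity formula of Ref. [1] reads
$$
\Pr(y=y')=\frac{1+\mathrm{Tr}\rho'\sigma'}{(b+1)^2}.
$$
Hence $w(y,y')=(b+1)^2\,\mathbf 1[y=y']-1$ satisfies
$$
\mathbb E\,w=\mathrm{Tr}\rho'\sigma',\qquad \mathbb E\,w^2\le 2(b+1)^2. \tag{1}
$$

The algorithm first measures most of the qubits, leaving a state of dimension $b$. It then compares copies that gave the same first outcome. About $d/b$ copies produce about $d/b$ such pairs, and Eq. (1) calls for about $b^2$ pairs. The two requirements balance at $b\approx d^{1/3}$.

The first measurement must preserve the overlap of every pair of states. Take unitaries $U_1,\dots,U_M$ on $\mathbb C^{d/b}\otimes\mathbb C^b$. For each of the $L=Md/b$ labels $\ell=(m,z)$, put
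$$
V_\ell=\sqrt{d/b}\,(\langle z|\otimes I)\,U_m .
$$
The required property is the metric uncertainty relation
$$
\frac1L\sum_\ell\big|\,\|V_\ell x\|^2-1\big|\le\delta\quad\text{for every unit vector }x. \tag{2}
$$

**Lemma 1** (see [10,15]). There are unitaries satisfying Eq. (2) with $\delta=O(b^{-1/2}+M^{-1/2})$.

Write $\rho_\ell=V_\ell\rho V_\ell^\dagger$, $\sigma_\ell=V_\ell\sigma V_\ell^\dagger$, $p_\ell=\mathrm{Tr}\rho_\ell$ and $q_\ell=\mathrm{Tr}\sigma_\ell$.

**Lemma 2.** If Eq. (2) holds, then for all states $\rho,\sigma$,
$$
\Big|\frac1L\sum_\ell e^{2-p_\ell-q_\ell}\,\mathrm{Tr}\rho_\ell\sigma_\ell-\mathrm{Tr}\rho\sigma\Big|\le 12e^2\delta. \tag{3}
$$

Both lemmas are proved in Appendix A. The exponential weight suppresses the few very likely labels that occur when a state is aligned with the measurement. It arises automatically if one keeps only the labels that each laboratory sees exactly once.

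### C. Quantum circuit structure

Let $k=\lceil n/3\rceil$ and $b=2^k$, and fix the unitaries once and for all. Every copy passes through the same circuit.

1. Fresh classical auxiliary bits select $m$ uniformly, and $U_m$ is applied.
2. The first $n-k$ qubits are measured in the computational basis, giving $z$.
3. With probability $b/(b+1)$, the other $k$ qubits enter the ACQST circuit with $k$ auxiliary bits. Otherwise they are measured in the computational basis.

Step 3 is a uniformly random measurement from a complete set of MUBs [1,14]. The record of a shot is the label $\ell=(m,z)$ and the outcome $y$ of Step 3.

## III. Algorithm Procedure

### A. Overlap algorithm

Each laboratory independently takes a Poisson number of shots with mean $L$. Let $\mathcal J$ be the set of labels that occur exactly once in each record. For $\ell\in\mathcal J$, let $y_\ell,y'_\ell$ be the two outcomes. The estimate is
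$$
\hat O=\frac{e^2}{L}\sum_{\ell\in\mathcal J}w(y_\ell,y'_\ell). \tag{4}
$$

**Theorem 1.** There is a constant $C$ such that, for $Cd^{-1/6}\le\varepsilon<1$, one fixed POVM estimates overlaps and purities with accuracy $\varepsilon$ from $O(d^{2/3}/\varepsilon^2)$ copies, with no shared randomness.

*Proof.* Alice's counts of the labels are independent Poisson variables with means $p_\ell$. Her conditional state for label $\ell$ is $\rho_\ell/p_\ell$, and the same holds for Bob with $\sigma$. Thus $\ell\in\mathcal J$ with probability $p_\ell q_\ell e^{-p_\ell-q_\ell}\le e^{-2}$, and different labels contribute independently.

By Eq. (1), $\mathbb E\hat O$ is the weighted average in Eq. (3), and
$$
\mathrm{Var}\,\hat O\le \frac{2e^2(b+1)^2}{L}=O(1/M).
$$
Take $M=\lceil C'/\varepsilon^2\rceil$, with $C'$ and $C$ large. Lemmas 1 and 2 bound the bias by $\varepsilon/2$. Chebyshev's inequality bounds the fluctuation by $\varepsilon/2$ with probability $19/20$. Stopping each laboratory at $2L=O(d^{2/3}/\varepsilon^2)$ shots adds at most $2/L\le1/20$ to the failure probability. For the purity, take two batches of the same state. ∎

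### B. Efficient circuits

Lemma 1 uses generic unitaries. For constant $\delta$, Ref. [10, Sec. 2.4] constructs $M=2^{O(\log^2n)}$ explicit polynomial-size circuits satisfying Eq. (2) with only $O(\log^2 n)$ qubits left unmeasured. By the triangle inequality, Eq. (2) persists when fewer qubits are measured. The proof above then gives any constant accuracy with polynomial-size circuits and $d^{2/3+o(1)}$ copies.

## IV. Lower Bounds on the Sampling Complexity

### A. Limited shared randomness

**Theorem 2.** For all sufficiently large $n$, every overlap or purity protocol with $s$ shared bits and accuracy $1/60$ uses
$$
N\ge\frac{d^{3/5}}{2\,n^5\,2^{2s/5}} \tag{5}
$$
copies.

The case $s=0$ answers the question of Ref. [3]. More generally, reaching $\sqrt d\,\mathrm{poly}(n)$ copies requires $s\ge n/4-O(\log n)$. No auxiliary system that is reset after each shot can replace these bits.

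The proof is in Appendix B. It gradually gives Alice and Bob a common random pure component. Well below $d^{2/3}$ copies, this component is visible only through correlations between pairs of outcomes. In the operator directions that the measurement resolves poorly, those correlations are too weak to detect. In the other directions they are cancelled by perturbations of vanishing trace norm.

The same tools show that Theorem 1 needs a new measurement. With a 2-design, no post-processing estimates the purity with accuracy $1/10$ from $d^{1-\eta}$ copies, for any fixed $\eta>0$ and large $n$ (Appendix B.2). This covers ACQST with $n$ auxiliary bits and its $1:d$ allocation of shots.

### B. Readout errors

Call each distinct POVM in the list a *setting*. Under *readout errors of rate $\gamma$*, setting $j$ replaces its outcome, with probability $\gamma_j\le\gamma$, by a sample from an unknown distribution. The rate and the distribution may depend on the state and on the chosen list. They are the same for every use of that setting, and the errors occur independently.

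**Theorem 3.**

(a) For every $\eta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for every fixed $\gamma>0$ and all large $n$. A purity protocol with accuracy $\varepsilon$ under readout errors of rate $\gamma$ needs $N\ge d^{1-\eta}$, with any amount of shared randomness.

(b) There is $c>0$ such that, for $\gamma\le c\varepsilon$, one fixed POVM achieves accuracy $\varepsilon$ under these errors with $O(d/\varepsilon^2)$ copies.

The proof is in Appendix C. Part (b) is a standard minimum-distance argument, included to show that the exponent in (a) is sharp. Tomography and certification with corrupted outcomes are studied in Ref. [16].

## V. Conclusion

Without shared randomness, the sampling exponent of purity and overlap estimation lies strictly between $1/2$ and $1$. Measuring two thirds of the qubits in suitable fixed bases before the ACQST circuit achieves $2/3$, and no non-adaptive single-copy measurement achieves less than $3/5$. Under setting-dependent readout errors, the exponent for purity tends to one.

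The exact exponent in $[3/5,2/3]$ is not determined here. The lower bounds also leave open protocols in which each laboratory adapts to its own earlier outcomes.

## References

[1] W. Zhao, D. Zhang, H. Zhang, H. Yu and Z.-q. Yin, Efficient quantum state tomography with auxiliary systems, arXiv:2507.16532.

[2] A. Elben et al., Phys. Rev. Lett. **124**, 010504 (2020).

[3] A. Anshu, Z. Landau and Y. Liu, Distributed quantum inner product estimation, STOC 2022, arXiv:2111.03273.

[4] S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS 2021.

[5] W. Gong, J. Haferkamp, Q. Ye and Z. Zhang, arXiv:2410.12712.

[6] J. Lee and C. Wadhwa, arXiv:2609.40248.

[7] Z. Li, D. Chen, D. Qin, Y. Yang and Y. Zhou, arXiv:2605.09958.

[8] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[9] Y. Liu and J. Acharya, arXiv:2401.09650.

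[10] O. Fawzi, P. Hayden and P. Sen, J. ACM **60**, 44 (2013), arXiv:1010.3007.

[11] P. Hayden and A. Winter, IEEE Trans. Inf. Theory **58**, 4914 (2012).

[12] Y. Wu and P. Yang, IEEE Trans. Inf. Theory **62**, 3702 (2016).

[13] Z. Liu, arXiv:2609.37781.

[14] Q. Zhang, Q. Liu and Y. Zhou, Phys. Rev. Applied **21**, 064001 (2024).

[15] R. Adamczak, J. Phys. A **50**, 105302 (2017).

[16] M. Aliakbarpour, V. Braverman, N.-H. Chia and Y. Liu, Adversarially robust quantum state learning and testing, FOCS 2025.

[17] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[18] P. Goldberg and M. Jerrum, Mach. Learn. **18**, 131 (1995).

## Appendix A

Write $\mathrm{avg}$ for the average over $\ell$, and put $K_\ell=V_\ell^\dagger V_\ell-I$.

*Proof of Lemma 1.* Choose the $U_m$ independently from the Haar measure. The left side of Eq. (2) equals $M^{-1}\sum_m\varphi(U_mx)$, where
$$
\varphi(y)=\sum_z\big|\,\|(\langle z|\otimes I)y\|^2-b/d\,\big|.
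$$
For a uniform unit vector $y$, each squared norm has mean $b/d$ and variance at most $b/d^2$. Hence $\mathbb E\varphi\le b^{-1/2}$.

The function $\varphi$ is 2-Lipschitz on the sphere. By Lévy's inequality, for fixed $x$ the average exceeds $b^{-1/2}+t$ with probability at most $e^{-cMdt^2}$. With $t=O(M^{-1/2})$, a union bound covers a $1/4$-net of $9^{2d}$ points.

For any signs, the Hermitian matrix $K=\mathrm{avg}(\pm K_\ell)$ satisfies $\|K\|_\infty\le2\max|\langle x|K|x\rangle|$, with the maximum taken over the net. Maximizing over the signs gives Eq. (2) with $\delta=2(b^{-1/2}+t)$. ∎

*Proof of Lemma 2.* For unit vectors $x,y$, put $\alpha=\|V_\ell x\|^2$, $\beta=\|V_\ell y\|^2$ and $\Delta=|\langle x|K_\ell|y\rangle|$. Polarization and Eq. (2) give $\mathrm{avg}\,\Delta\le2\delta$. Moreover,
$$
\big||\langle V_\ell x|V_\ell y\rangle|^2-|\langle x|y\rangle|^2\big|\le3\Delta+(2\beta+1)|\alpha-1|+(2\alpha+1)|\beta-1|. \tag{A1}
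$$
Indeed, if $\alpha,\beta\le2$, the left side is at most $3\Delta$. If $\alpha>2$, it is at most $\alpha\beta+1\le(2\beta+1)(\alpha-1)$. The case $\beta>2$ is symmetric.

Now draw $x$ and $y$ independently from the spectral decompositions of $\rho$ and $\sigma$. Then $\mathbb E\alpha=p_\ell$ and $\mathbb E\beta=q_\ell$, so
$$
|\mathrm{Tr}\rho_\ell\sigma_\ell-\mathrm{Tr}\rho\sigma|\le3\mathbb E\Delta+(2q_\ell+1)\mathbb E|\alpha-1|+(2p_\ell+1)\mathbb E|\beta-1|.
$$
Multiply by $e^{2-p_\ell-q_\ell}$, use $(2t+1)e^{-t}\le2$, and average over $\ell$. The result is at most $10e^2\delta$. Finally,
$$
\mathrm{avg}\,|e^{2-p_\ell-q_\ell}-1|\le e^2\,\mathrm{avg}\big(|p_\ell-1|+|q_\ell-1|\big)\le2e^2\delta .
$$
Adding the two bounds proves Eq. (3). ∎

## Appendix B

### 1. Poisson counts

Consider a list of $N\le d$ POVMs. Refining outcomes only adds information, so all effects may be taken to have rank one. Suppose setting $j$ occurs $N_j$ times. Multiply its effects by $N_j/N$, and pool all settings into one POVM
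$$
E_x=e_x|v_x\rangle\langle v_x|,\qquad \|v_x\|=1.
$$
Its measurement channel [9] is
$$
\mathcal H(X)=\sum_xe_x\langle v_x|X|v_x\rangle\,|v_x\rangle\langle v_x| .
$$
As an operator on Hermitian matrices with the Frobenius inner product, it satisfies $0\le\mathcal H\le1$ and $\mathrm{Tr}\,\mathcal H=d$.

Put $T=nN$. For $X\ge0$ with $\mathrm{Tr}X\ge1$, take independent Poisson counts $c_x$ with means
$$
\lambda_x=T\,\mathrm{Tr}(E_xX). \tag{B1}
$$
Setting $j$ then receives a Poisson number of independent outcomes from the state $X/\mathrm{Tr}X$, with mean at least $nN_j$. It receives fewer than $N_j$ with probability at most $N_je^{-n}$. The counts therefore simulate the protocol, except with probability $Ne^{-n}=o(1)$.

A test based on the protocol thus has acceptance probability $G(\lambda)+o(1)$, where $G(\lambda)=\mathbb E f(c)$ for some $0\le f\le1$. For two laboratories, $x$ ranges over the disjoint union of their outcome sets. The function $G$ is entire, and
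$$
\partial_xG=\mathbb E[f(c+\mathbf 1_x)-f(c)]. \tag{B2}
$$
For a tensor $\kappa$ of order $k$, define
$$
\|\kappa\|_\lambda^2=\sum_{x_1,\dots,x_k}\frac{|\kappa(x_1,\dots,x_k)|^2}{\lambda_{x_1}\cdots\lambda_{x_k}} .
$$

**Lemma 3.** If all $\lambda_x>0$ and $|f|\le1$, then
$$
\Big|\sum\kappa(x_1,\dots,x_k)\,\partial_{x_1}\cdots\partial_{x_k}G(\lambda)\Big|\le\sqrt{k!}\,\|\kappa\|_\lambda .
$$

*Proof.* We have $G(\lambda+q)=\mathbb E_\lambda[fR_q]$, where $R_q=\prod_xe^{-q_x}(1+q_x/\lambda_x)^{c_x}$. Also
$$
\mathbb E_\lambda[R_qR_{q'}]=\exp\Big(\sum_xq_xq'_x/\lambda_x\Big).
$$
Differentiate this $k$ times in each of $q$ and $q'$ at zero. The random variable $\sum\kappa\,\partial_{x_1}\cdots\partial_{x_k}R_q|_{q=0}$ has squared $L^2$ norm $\sum_{\pi\in S_k}\langle\kappa,\kappa\circ\pi\rangle_\lambda\le k!\|\kappa\|_\lambda^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 2. A random pure component

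A *Gaussian vector* $g\in\mathbb C^d$ has independent circular complex Gaussian entries of variance $1/d$. Define the matrix of commuting differential operators
$$
\mathsf D=T\sum_xE_x\,\partial_x .
$$

**Lemma 4.** Let $E_x\ge0$ have rank at most one, with $\sum_xE_x\le2I$. Suppose that $\lambda_x>0$, that $\lambda_x\ge T\,\mathrm{Tr}E_x/(4d)$, and that $T\le d^{1-\eta}$. For $t\in[0,1]$ put $\lambda_x(t)=\lambda_x+tT\langle g|E_x|g\rangle$. Then for each fixed $m$,
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\,G(\lambda(t))=\sum_{k=1}^m\frac{t^{k-1}}{d^k}\,\mathbb E\big[(\mathrm{Tr}\,\mathsf D^k)G(\lambda(t))\big]+O_{m,\eta}\big(\sqrt d\,(T/d)^{(m+1)/2}\big). \tag{B3}
$$

*Proof.* The left side is $\mathbb E\langle g|\mathsf D|g\rangle G$. Gaussian integration by parts, $\mathbb E[\bar g_i\phi]=d^{-1}\mathbb E[\partial\phi/\partial g_i]$, gives
$$
\mathbb E\langle g|\mathsf D^k|g\rangle G=\frac1d\,\mathbb E(\mathrm{Tr}\,\mathsf D^k)G+\frac td\,\mathbb E\langle g|\mathsf D^{k+1}|g\rangle G .
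$$
After $K$ steps we obtain the terms $k\le K$ of Eq. (B3) and the remainder $(t/d)^K\mathbb E\langle g|\mathsf D^{K+1}|g\rangle G$.

With cyclic indices, set
$$
C_k=\sum_{x_1,\dots,x_k}\prod_{i=1}^ke_{x_i}|\langle v_{x_i}|v_{x_{i+1}}\rangle|^2 .
$$
Bounding one overlap by 1 and summing over the indices in turn gives $C_k\le2^kd$. Apply Lemma 3 to $\kappa=T^k\mathrm{Tr}(E_{x_1}\cdots E_{x_k})$. This yields
$$
d^{-k}|(\mathrm{Tr}\,\mathsf D^k)G|\le\sqrt{k!\,C_k}\,(4T/d)^{k/2}\le\sqrt{k!\,d}\,(8T/d)^{k/2}. \tag{B4}
$$
The same summation gives
$$
|\langle g|\mathsf D^k|g\rangle G|\le\sqrt{k!}\,(8Td)^{k/2}\|g\|^2 .
$$
The remainder is therefore at most $d\sqrt{(K+1)!}\,(8T/d)^{(K+1)/2}$. Take $K=m+\lceil1/\eta\rceil$, and use Eq. (B4) for $m<k\le K$. ∎

If the pooled POVM is a 2-design, then $C_k=\mathrm{Tr}\,\mathcal H^k\le2$ for $k\ge2$. Along the path $X=t|g\rangle\langle g|+(2-t)I/d$, the first-order term cancels. For $N\le d^{1-\eta}$ and large $m$, all other terms are $o(1)$. The limiting purity moves from $0$ to $1/4$, which proves the claim about 2-designs in Section IV A.

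### 3. Replacing derivatives by finite changes

Markov's inequality gives $|P'(0)|\le2n^2\max_{[0,1]}|P|$ for polynomials of degree at most $n$. By duality, there is a finitely supported signed measure $\nu$ on $[0,1]$ with total variation $\|\nu\|\le2n^2$ and
$$
\int\alpha^j\,\mathrm d\nu(\alpha)=\delta_{j1},\qquad0\le j\le n .
$$

**Lemma 5.** Suppose $\|p\|_1\le1$, and either $\|q\|_1\le1$ or $\|q\|_\lambda\le2$. Then $|\partial_p\partial_qG(\lambda)|\le4$ and
$$
\iint G(\lambda+\alpha p+\beta q)\,\mathrm d\nu(\alpha)\,\mathrm d\nu(\beta)=\partial_p\partial_qG(\lambda)+O(e^{-cn\log n})
$$
for an absolute constant $c>0$.

*Proof.* By Eq. (B2), differentiating along $p$ replaces $f$ by a function with at most twice its supremum norm. Together with Lemma 3, this gives $|\partial_p^j\partial_q^kG|\le2^{j+k}\sqrt{k!}$. Integrate the Taylor series. Among the terms with $j,k\le n$, only $j=k=1$ survives. The others contribute at most
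$$
4n^4\sum_{\max(j,k)>n}\frac{2^{j+k}}{j!\sqrt{k!}}=O(e^{-cn\log n}).\qquad∎
$$

### 4. Construction of the perturbations

Suppose that an overlap protocol has error at most $1/20$ with probability at least $2/3$, and that $N\le d^{3/5}2^{-2s/5}/n^5$. We derive a contradiction for large $n$. Set
$$
h=n^9\sqrt{T/d},\qquad\text{so that}\qquad \frac{2^shT^2}{d}\le\frac1n. \tag{B5}
$$

Let $\mathcal H_A,\mathcal H_B$ be the channels of the two pooled POVMs, and let $\bar{\mathcal H}$ be the average of $\mathcal H_A$ over all seeds. Choose an orthonormal Hermitian eigenbasis $F_i$ of $\bar{\mathcal H}$. Its eigenvalues $h_i\ge0$ sum to $d$.

By Carathéodory's theorem, there is a finitely supported random unit vector $v$ with $\bar{\mathcal H}(X)=d\,\mathbb E[\langle v|X|v\rangle|v\rangle\langle v|]$. Put
$$
Z_v=\sum_{h_i\ge h}h_i^{-1}\langle v|F_i|v\rangle F_i .
$$
Since $d\,\mathbb E[\langle v|F_i|v\rangle\langle v|F_j|v\rangle]=h_i\delta_{ij}$, we have
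$$
\sum_{h_i\ge h}F_i\otimes F_i=d\,\mathbb E\big[|v\rangle\langle v|\otimes Z_v\big],\qquad \mathbb E\|Z_v\|_F^2=\frac1d\sum_{h_i\ge h}\frac1{h_i}\le\frac1{h^2}. \tag{B6}
$$

Call a rank-one projector divided by $T$ a *spike*. Call a Hermitian matrix $Y$ *flat* if
$$
\|Y\|_F^2\le\frac1{Td}\qquad\text{and}\qquad\|Y\|_\infty\le\frac1{n^2d}.
$$
If a Hermitian matrix has squared Frobenius norm $1/(Td)$, its eigenvalues of modulus above $1/(n^2d)$ have total modulus at most $n^2/T$. It is therefore a flat matrix plus a signed combination of spikes of total weight at most $n^2$.

Apply this decomposition to each nonzero $Z_v$, after rescaling. Eq. (B6) then gives a finitely supported signed measure $\tau$ with
$$
\frac2{d^2}\sum_{h_i\ge h}F_i\otimes F_i=\int P\otimes Y\,\mathrm d\tau(P,Y),\qquad \|\tau\|\le\frac{2(1+n^2)T\sqrt{Td}}{dh}\le\frac{4T}{n^7}. \tag{B7}
$$
Here $P$ is a spike, and each $Y$ is designated as either a spike or a flat matrix.

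Let $\Lambda=\tau\otimes\nu\otimes\nu$, a signed measure on points $(P,Y,\alpha,\beta)$, with positive and negative parts $\Lambda_\pm$. Then $\|\Lambda\|\le16T/n^3$. Because $\int\mathrm d\nu=0$, every function independent of $\alpha$ integrates to zero against $\Lambda$.

For $u\in[0,1/2]$, draw a Poisson process of points with intensity
$$
(\tfrac12-u)\Lambda_++u\Lambda_- .
$$
Let $S$ be the sum of $\beta Y$ over the flat points, minus its mean. That mean does not depend on $u$. Put
$$
\Gamma=\int_{Y\text{ flat}}Y^2\,\mathrm d|\Lambda|,\qquad \mathrm{Tr}\,\Gamma\le\frac{16}{n^3d},
$$
and define
$$
W_A=\frac Id+\sum_{\text{all points}}\alpha P,\qquad W_B=\frac Id+n^2d\,\Gamma+S+\sum_{Y\text{ a spike}}\beta Y .
$$
The spike sums have expected trace at most $16/n^3$, and $\mathbb E\|S\|_1\le\sqrt{d\,\mathrm{Tr}\,\Gamma}$. Hence
$$
\mathbb E\|W_A-I/d\|_1+\mathbb E\|W_B-I/d\|_1=O(1/n). \tag{B8}
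$$

To check positivity, let $B=I/(2d)+n^2d\,\Gamma$. The jumps of $B^{-1/2}SB^{-1/2}$ have norm at most $2/n^2$. Its matrix variance is at most $2d\,B^{-1/2}\Gamma B^{-1/2}\le(2/n^2)I$.

The matrix Bernstein inequality [17] applies to a sum of independent centered Hermitian matrices with norms at most $R$ and total variance at most $\varsigma^2I$. It bounds the probability of an eigenvalue below $-1$ by $d\exp[-1/(2\varsigma^2+2R/3)]$. Applying it to binomial approximations of the Poisson process shows that $S\ge-B$ except with probability $de^{-3n^2/16}$. Therefore
$$
\Pr\big(W_B\not\ge I/(2d)\big)\le d\,e^{-3n^2/16}. \tag{B9}
$$

### 5. Interpolation

Let $g,g_A,g_B$ be independent Gaussian vectors. For $\theta\in[0,\pi/2]$, take $u=\frac12\sin^2\theta$ and
$$
X_A=W_A+\sin\theta\,|g\rangle\langle g|+\cos\theta\,|g_A\rangle\langle g_A|+(2-\sin\theta-\cos\theta)\frac Id .
$$
Define $X_B$ in the same way from $W_B$, $g$ and $g_B$. Both matrices are independent of the protocol's seeds.

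Let $\chi$ be the indicator of $W_B\ge I/(4d)$. When $\chi=1$, both matrices are at least $I/(4d)$ and define intensities $\lambda$ through Eq. (B1). Let the test accept when the estimate exceeds $1/18$, and put
$$
\Phi(\theta)=\mathbb E[\chi\,G(\lambda)],
$$
where the expectation includes the seeds.

By Eq. (B8), the overlap of the normalized states tends in probability to $0$ at $\theta=0$ and to $1/9$ at $\theta=\pi/2$. Correctness of the protocol and Eq. (B9) give
$$
\Phi(\pi/2)-\Phi(0)\ge\tfrac13-o(1). \tag{B10}
$$
We now show that $\Phi'=o(1)$ uniformly in $\theta$. Write $u'=\sin\theta\cos\theta$ and $\partial_i^A=\mathrm{Tr}(F_i\mathsf D_A)$, and similarly for Bob.

*The Gaussian terms.* Hold the Poisson points fixed. Apply Lemma 4 with $m=2$ to $g$, $g_A$ and $g_B$, whose operators are $\mathsf D_A+\mathsf D_B$, $\mathsf D_A$ and $\mathsf D_B$. The first-order terms cancel against the derivative of the multiple of $I/d$. The second-order terms combine to
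$$
\frac{u'}{d^2}\big[\mathrm{Tr}(\mathsf D_A+\mathsf D_B)^2-\mathrm{Tr}\,\mathsf D_A^2-\mathrm{Tr}\,\mathsf D_B^2\big]G=\frac{2u'}{d^2}\sum_i\partial_i^A\partial_i^BG. \tag{B11}
$$
The error is $O(\sqrt d\,(T/d)^{3/2})=O(d^{-1/10})$.

*The Poisson terms.* Apply Eq. (B2) to the process of points. Since $\int\mathrm d\Lambda=0$, the change in its intensity contributes
$$
-u'\int\mathbb E\big[\chi G\text{ after adding the point }(P,Y,\alpha,\beta)\big]\,\mathrm d\Lambda. \tag{B12}
$$
On the event $W_B\ge I/(2d)$, adding one point leaves $\chi=1$. It changes $\lambda$ by $\alpha p+\beta q$, where $p_x=T\,\mathrm{Tr}(E_xP)$ on Alice's outcomes and $q_y=T\,\mathrm{Tr}(E_yY)$ on Bob's.

A spike gives a vector of $\ell_1$ norm one. A flat $Y$ gives
$$
\|q\|_\lambda^2\le4Td\,\langle Y,\mathcal H_BY\rangle\le4 .
$$
Lemma 5 therefore applies. By Eq. (B7), the contribution (B12) cancels all terms of Eq. (B11) with $h_i\ge h$, up to an error $O(\|\tau\|e^{-cn\log n})=o(1)$. Outside the event, both quantities are $O(\|\Lambda\|+\|\tau\|)=O(d)$, so Eq. (B9) makes their expectations negligible.

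*The remaining terms.* Let $\Pi$ project onto the span of the $F_i$ with $h_i<h$. The tensor
$$
\kappa(x,y)=T^2\sum_{h_i<h}\mathrm{Tr}(E_xF_i)\,\mathrm{Tr}(E_yF_i)
$$
satisfies $\|\kappa\|_\lambda^2\le(4Td)^2\,\mathrm{Tr}(\Pi\mathcal H_A\Pi\mathcal H_B)$. By Lemma 3, what remains of Eq. (B11) is at most
$$
8\sqrt2\,\frac Td\sqrt{\mathrm{Tr}(\Pi\mathcal H_A\Pi\mathcal H_B)}. \tag{B13}
$$

Given the shared seed $r$, the two channels are independent. Let $\mathcal H_{A,r}$ and $\mathcal H_{B,r}$ be their conditional means. Since $\Pr(r)\mathcal H_{A,r}\le\bar{\mathcal H}$ and $\Pi\bar{\mathcal H}\Pi\le h$,
$$
\mathbb E\,\mathrm{Tr}(\Pi\mathcal H_A\Pi\mathcal H_B)=\sum_r\Pr(r)\,\mathrm{Tr}(\Pi\mathcal H_{A,r}\Pi\mathcal H_{B,r})\le2^shd .
$$
This is the only step that uses the limit on shared randomness. By Jensen's inequality and Eq. (B5), the expectation of (B13) is $O(n^{-1/2})$.

Thus $\Phi'=o(1)$, contradicting Eq. (B10). This proves Theorem 2 for the overlap.

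### 6. Purity

Given a purity protocol with accuracy $1/60$, let Alice and Bob each run its list twice with the common seed. The first runs estimate $\mathrm{Tr}\rho^2$ and $\mathrm{Tr}\sigma^2$. From the second runs, the referee selects Alice's or Bob's outcome at each position by a fair coin. This produces a run on $(\rho+\sigma)/2$. Now
$$
\mathrm{Tr}\rho\sigma=2\,\mathrm{Tr}\Big(\frac{\rho+\sigma}2\Big)^2-\frac12\mathrm{Tr}\rho^2-\frac12\mathrm{Tr}\sigma^2 .
$$
The overlap is therefore estimated within $1/20$ with probability at least $7/10$, using $2N$ copies per laboratory. The bound just proved gives Eq. (5). ∎

## Appendix C

*Proof of Theorem 3(a).* Suppose $N\le d^{1-\eta}$, so that $T=nN\le d^{1-\eta/2}$ for large $n$. Put $m=\lceil2/\eta\rceil+1$.

We use a path of spectra with matched moments; see Ref. [13] for a related use of such paths. At a point of $(0,1)^m$ with distinct coordinates, the power sums $s_k=\sum_it_i^k$ for $1\le k\le m$ have a nonsingular Vandermonde Jacobian. Hence there is a smooth path $t(u)\in(0,1)^m$, for $0\le u\le u_0\le1$, along which $s_2'=2$ and the other power sums are constant.

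With independent Gaussian vectors $g_i$, let
$$
X=\frac Id+\sum_{i=1}^mt_i(u)\,|g_i\rangle\langle g_i| .
$$
The purity of $X/\mathrm{Tr}X$ tends in probability to $s_2/(1+s_1)^2$. Let $3\varepsilon$ be the difference between the endpoint values. It depends only on $\eta$. The test compares the estimate with their midpoint.

Fix the seed. Since $\sum_it_i^{k-1}t_i'=\delta_{k2}$ for $k\le m$, Lemma 4 shows that varying $t(u)$ changes $\mathbb EG$ at the rate
$$
\mathbb E\sum_{x,y}\tau(x,y)\,\partial_x\partial_yG+o(1),\qquad \tau(x,y)=(T/d)^2\,\mathrm{Tr}(E_xE_y).
$$
Let $\Lambda=\tau\otimes\nu\otimes\nu$, and draw Poisson points $(x,y,\alpha,\beta)$ with intensity $(u_0-u)\Lambda_++u\Lambda_-$. Each point adds $\alpha$ to $\lambda_x$ and $\beta$ to $\lambda_y$. As in Eq. (B12), Lemma 5 shows that the changing intensity cancels the displayed rate up to $o(1)$. The acceptance probabilities at the two endpoints thus differ by $o(1)$, uniformly in the seed.

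It remains to check that these additions are permitted readout errors. Setting $j$ has original total intensity at least $nN_j$. Because $\sum_y\mathrm{Tr}(E_xE_y)=\mathrm{Tr}E_x$, the number of points whose $x$ belongs to setting $j$ is Poisson with mean at most $4n^4(T/d)\,nN_j$. For large $n$, it exceeds $\gamma nN_j/2$ with probability at most
$$
\Big(\frac{8en^4T}{\gamma d}\Big)^{\gamma nN_j/2}=e^{-\Omega(n^2)} .
$$
The same holds for $y$. By a union bound, with probability $1-o(1)$ the added intensity is at most a fraction $\gamma$ of the total in every setting. The outcomes then follow the readout-error model. A protocol with accuracy $\varepsilon$ would make the endpoint acceptance probabilities differ by at least $4/5-o(1)$, a contradiction. ∎

*Proof of Theorem 3(b).* Use the uniform POVM, whose outcome $v$ has density $d\langle v|\rho|v\rangle$ on the unit sphere. It can be simulated to any precision with finitely many outcomes, by reporting a cell of a fine partition and resampling inside the cell.

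For a unit vector $\psi$, let $A_\psi=\{v:|\langle v|\psi\rangle|^2\ge1/d\}$. Unitary symmetry and the $\mathrm{Beta}(1,d-1)$ law of the squared overlap give
$$
\Pr(v\in A_\psi)=a_d+(1-1/d)^{d-1}\langle\psi|\rho|\psi\rangle ,
$$
where $a_d$ depends only on $d$ and the slope is at least $1/e$.

The sets $A_\psi$ are defined by one quadratic inequality in $2d$ real parameters, so their VC dimension is $O(d)$ [18]. With probability at least $19/20$, all their observed frequencies lie within $\gamma+O(\sqrt{d/N})$ of the ideal probabilities. A state $\hat\rho$ that minimizes the largest discrepancy therefore satisfies
$$
\|\hat\rho-\rho\|_\infty=O\big(\gamma+\sqrt{d/N}\big).
$$
Since $|\mathrm{Tr}\hat\rho^2-\mathrm{Tr}\rho^2|\le2\|\hat\rho-\rho\|_\infty$, the claim follows. ∎
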